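# The resolution limit of simultaneous inpainting and separation for periodic cartoons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many textures, such as stripes, dots and tiles, consist of one small cartoon repeated periodically. We ask how sharply such a pattern is continued across a gap of fixed width by $l_1$ minimization with a shearlet frame and a Gabor frame. For parabolic shearlets and period $1/q$, the limit lies at frequency $q^4$ for stripes and $q^{8/3}$ for round dots, up to constant factors. Sub-bands below the limit are restored exactly. Far above it, the result is no better than leaving the gap blank. For stripes, the same limit governs a single minimization applied to the unfiltered corrupted image, even with a cartoon background. For tiles, we identify the frequencies that the texture part retains. The main tool is a recovery guarantee that is local in scale.

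## 1. Introduction

Edges and repeated patterns are two basic ingredients of natural images, and they call for different dictionaries. Morphological component analysis [7] uses this to repair damaged images: it splits an image into a cartoon and a texture, and fills in each with its own dictionary. Do, Levie and Kutyniok [2] proved that an $l_1$ version of this method, built on universal shearlets and a Gabor frame, succeeds asymptotically. Their texture model is motivated by periodic signals.

A periodic pattern with sharp edges, however, is a cartoon as well as a texture. With complete data, the algorithm's choice between the two affects only the labelling. With missing data it decides what is restored, because Gabor elements can bridge a gap of fixed width and fine-scale shearlets cannot. This leads to our question:

*How sharp are the edges of a periodic pattern after it has been inpainted?*

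### 1.1. Earlier guarantees through cluster coherence

Joint concentration and cluster coherence were introduced for separation in [4]. They were applied to inpainting in [12, 8, 9] and to the simultaneous problem in [13, 2, 1]. In the image models of these inpainting results, the image is filtered first and masked afterwards, and the gap shrinks with the scale. The hypotheses of [2] also restrict the number of texture frequencies. For parabolic shearlets and stripes of period $1/q$, they fail beyond frequency $q^{4/3}$.

The closest work on our patterns is by Kutyniok [14], who treats complete data. Her sufficient condition counts Gabor frequencies in the support of a curvelet, and we use the same count. In Section 1.8 she names periodized cartoons as a subject for future study. The extremal role of periodic combs in uncertainty principles goes back to [6, 3], and the recovery of a gap from a spectrum of low local density goes back to [5]. We know of no earlier resolution limit for the simultaneous problem.

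### 1.2. Our contribution

- We bound the error of $l_1$ minimization at each scale by the relative sparsity at nearby scales (Theorem 3.3). The global bound of [2] cannot detect the limit, since the relative sparsity at the transition is as large as the signal there.
- In the multi-scale setting of [2], but with a fixed gap, we find the limit up to constants (Theorem 6.1). For anisotropy parameter $\alpha$, it is $q^{4/(2-\alpha)}$ for stripes. It is $q^{8/(2+\alpha)}$ for dots when $2/3\le\alpha\le10/7$.
- We analyze one minimization on the corrupted image itself, with no filtering. Stripes have the same limit (Theorem 6.2), and tiles show both exponents at once (Theorem 6.3).

## 2. Simultaneous inpainting and separation approach

Let $\Phi_1,\Phi_2$ be Parseval frames of a Hilbert space $\mathcal H$, with analysis operators $\Phi_1^*,\Phi_2^*$. Let $P_K$ be the orthogonal projection onto the known part. We study the algorithm of [2] without modification.

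> **Algorithm (Inp-Sep).** Given $P_Kf$, compute
> $$(\mathcal C^\star,\mathcal T^\star)\in\operatorname*{arg\,min}_{u,v\in\mathcal H}\ \|\Phi_1^*u\|_1+\|\Phi_2^*v\|_1\quad\text{subject to}\quad P_K(u+v)=P_Kf .$$

If some feasible pair has finite cost, a minimizer exists by weak compactness and Fatou's lemma. Our results hold for every minimizer.

## 3. General theory: recovery that is local in scale

### 3.1. Local joint concentration

Assign a *scale* $j\in\mathbb N_0$ to every element of both frames. For a pair $Z=(y,z)$, put $\Phi^*Z=(\Phi_1^*y,\Phi_2^*z)$. Let $\|Z\|_j$ be the $l_1$ norm of the entries of scale $j$, and set
$$[Z]_j=\sum_{i\ge0}2^{-|i-j|}\|Z\|_i .$$
Let $\mathcal N$ be the space of pairs with $\Phi^*Z\in l_1$ and $P_K(y+z)=0$.

**Definition 3.1.** Let $\Lambda$ be a set of indices of the two frames, and let $\Lambda_j$ be its part of scale $j$. The *local joint concentration* $\kappa(\Lambda)$ is the least $\kappa$ such that $\|1_{\Lambda_j}\Phi^*Z\|_1\le\kappa[Z]_j$ for all $j$ and all $Z\in\mathcal N$.

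**Definition 3.2.** *Scale cutoffs with constant* $K\ge1$ are maps $Q_l:\mathcal N\to\mathcal N$, $l\ge0$, such that
$$\|\Phi^*Q_lZ-1_{\{\text{scale}\le l\}}\Phi^*Z\|_1\le K[Z]_l .$$

### 3.2. Recovery guarantee

The next proof combines the joint concentration argument of [4, 2] with the idea of hole filling from elliptic regularity [16].

**Theorem 3.3.** *Suppose that scale cutoffs with constant $K$ exist and that $\kappa(\Lambda)\le1/48$. Let $f=u_0+v_0$, where $U_0=(u_0,v_0)$ has finite cost. Let $\delta_j$ be the $l_1$ norm of the scale $j$ entries of $\Phi^*U_0$ outside $\Lambda$. Then every solution $U^\star$ of (Inp-Sep) satisfies*
$$\sum_j2^{-\epsilon|j-j_0|}\|U^\star-U_0\|_j\le4\sum_j2^{-\epsilon|j-j_0|}\delta_j$$
*for all $j_0\in\mathbb N_0$ and $0\le\epsilon\le1/(24K)$.*

*Proof.* Put $Z=U^\star-U_0\in\mathcal N$ and $\kappa=\kappa(\Lambda)$. The triangle inequality, applied separately on and off $\Lambda$, gives
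$$\|U^\star\|_j-\|U_0\|_j\ge\|Z\|_j-2\kappa[Z]_j-2\delta_j .$$
Set $Q_{-1}=0$ and $[Z]_{-1}=0$. For $-1\le l<l'$, the pair $U^\star-Q_{l'}Z+Q_lZ$ is feasible. Up to an $l_1$ error of $K([Z]_l+[Z]_{l'})$, its coefficients are those of $U_0$ at scales in $(l,l']$ and those of $U^\star$ elsewhere. By minimality,
$$\sum_{l<j\le l'}\big(\|Z\|_j-2\kappa[Z]_j-2\delta_j\big)\le K\big([Z]_l+[Z]_{l'}\big).$$

Let $\epsilon>0$ and $w_j=2^{-\epsilon|j-j_0|}$. Apply this inequality to the interval $\{j:w_j>t\}$ and integrate over $t\in(0,1)$. A given $l\ge0$ is an endpoint for a set of $t$ of measure $|w_{l+1}-w_l|\le\epsilon w_l$. Hence
$$\sum_jw_j\|Z\|_j\le(2\kappa+K\epsilon)\sum_jw_j[Z]_j+2\sum_jw_j\delta_j .$$
Since $\sum_{d\in\mathbb Z}2^{-|d|/2}<6$, we have $\sum w_j[Z]_j\le6\sum w_j\|Z\|_j$. Also $6(2\kappa+K\epsilon)\le1/2$, so the first term on the right can be absorbed. The case $\epsilon=0$ follows by taking a limit. ∎

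## 4. Mathematical models of periodic cartoons

From now on $\mathcal H=L^2(\mathbb R^2)$ and $e_\xi(x)=e^{2\pi i\xi\cdot x}$. The *spectrum* of a function is the support of its Fourier transform.

### 4.1. Patterns

As in [2], let $g$ be a real window with $\hat g\in C^\infty$, $\operatorname{supp}\hat g\subset[-1,1]^2$ and $\sum_{n\in\mathbb Z^2}|\hat g(\xi+n)|^2=1$. Let $P$ be a bounded $\mathbb Z^2$-periodic *profile* with Fourier coefficients $c_k$. For a rotation $O$ and a large real number $q$, define
$$p(x)=P(qO^{-1}x)-c_0=\sum_{k\ne0}c_ke_{\xi_k}(x),\qquad \xi_k=qOk,\qquad \mathcal P=gp .$$
We call $\mathcal P$ the *pattern*. Let $S$ be a 1-periodic function of bounded variation with at least one jump. We consider three profiles.

- **Stripes:** $P(t)=S(t_1)$.
- **Tiles:** $P(t)=S(t_1)S(t_2)$. This includes the checkerboard.
- **Dots:** $P$ is the periodization of $1_D$, where $D\subset(0,1)^2$ is a compact convex set with smooth boundary of positive curvature.

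### 4.2. The missing part

The missing region is the strip $\mathcal M=\{|x_1|\le h\}$, and $P_K$ is multiplication by $1-1_{\mathcal M}$. We fix $0<h\le h_0$, where $h_0\le1$ depends only on $g$. The width does not depend on $q$ or on the scale, so the gap hides a number of periods of order $q$.

We observe the gap through an arbitrary fixed real function $\chi\in C_c^\infty(\{|x_1|<h\})$, $\chi\ne0$.

Constants, including those in $\lesssim$ and $\asymp$, may depend on all fixed data. They never depend on $q$, the scale or the minimizer. We always take $q$ sufficiently large.

## 5. Sparsifying systems for texture and cartoon

### 5.1. Gabor frame

We use the Gabor frame of [2] with band-size one, normalized to be Parseval:
$$g_{m,n}(x)=\tfrac12\,g(x+m/2)\,e_n(x),\qquad m,n\in\mathbb Z^2 .$$
Put $\lambda_j=4^j$. The scale of $g_{m,n}$ is the least $j\ge0$ with $|n|_\infty\le\lambda_j$.

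### 5.2. Universal shearlet frame

Fix $\alpha\in(0,2)$ and put
$$\sigma=\frac{2-\alpha}{4}\in\Big(0,\frac12\Big).$$
Parabolic scaling is $\alpha=1$. We use the Parseval frame of universal shearlets [8, Section 3], with $\alpha_j=\alpha+O(1/j)$ as in [2]. It is a union of families $\nu$, each with a scale $j$, of the form
$$\psi_\eta(x)=|\det B_\nu|^{1/2}\phi_\nu(B_\nu x-k),\qquad\eta=(\nu,k),\quad k\in\mathbb Z^2 .$$
The centre of $\psi_\eta$ is $x_\eta=B_\nu^{-1}k$. The coarse elements have scale $0$. We need only the following properties of the construction.

- **(S1)** The $\phi_\nu$ form a bounded set of Schwartz functions. Moreover, $|\det B_\nu|^{1/2}\asymp\lambda_j^{1-\sigma}$ and $\|B_\nu^{-1}\|\lesssim2^{-\alpha j}$.
- **(S2)** The spectrum of a family of scale $j$ lies in $\{|\xi|_\infty\le\lambda_j/2\}$, and also in $\{|\xi|_\infty\ge\lambda_j/16\}$ if $j\ge1$. It lies within distance $C2^{\alpha j}=C\lambda_j^{1-2\sigma}$ of a line through the origin. An angle of size $\vartheta$ contains the lines of $O(1+\vartheta\lambda_j^{2\sigma})$ families of scale $j$.

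In both frames, elements whose scales differ by at least two are orthogonal. We write $\|u\|_\Psi$ and $\|v\|_G$ for the $l_1$ norms of the shearlet and Gabor coefficients, and $\|u\|_{\Psi,j}$, $\|v\|_{G,j}$ for their parts of scale $j$. Both norms dominate the $L^2$ norm, and $\|v\|_\infty\lesssim\|v\|_G$.

The filters $F_j$, $j\ge1$, of [2] are given by $\hat F_j=W_j=W(\cdot/\lambda_j)$. Here $0\le W\le1$ is smooth, is supported in $\frac1{16}\le|\xi|_\infty\le\frac12$, and equals $1$ for $\frac18\le|\xi|_\infty\le\frac14$. Outside a bounded set, $\sum_{j\ge1}W_j^2=1$.

## 6. The resolution limit

Define
$$L_s=q^{1/\sigma}=q^{4/(2-\alpha)},\qquad L_d=q^{2/(1-\sigma)}=q^{8/(2+\alpha)} .$$
Note that $L_d\le L_s$ exactly when $\alpha\ge2/3$. We distinguish two cases.

- **Case (s):** stripes, $0<\alpha<2$, and $L=L_s$.
- **Case (d):** dots, $2/3\le\alpha\le10/7$, and $L=L_d$.

### 6.1. Multi-scale separation and inpainting

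Put $\mathcal P_j=F_j*\mathcal P$.

**Theorem 6.1.** *In cases (s) and (d) there are $c,C,\epsilon>0$ with the following property. Let $(\mathcal C_j^\star,\mathcal T_j^\star)$ solve (Inp-Sep) for the data $P_K\mathcal P_j$.*

1. *If $\lambda_j\le cL$, then $\mathcal C_j^\star=0$ and $\mathcal T_j^\star=\mathcal P_j$.*
2. *If $\lambda_j\ge L$, then $\|\mathcal T_j^\star\|_G\le C(L/\lambda_j)^\sigma\|\mathcal P_j\|_G$ and*
$$\|\chi(\mathcal C_j^\star+\mathcal T_j^\star-\mathcal P_j)\|_2\ge\big(1-C(L/\lambda_j)^\epsilon\big)\|\chi\mathcal P_j\|_2 .$$

*Part 1 holds for every profile and every $\alpha\in(0,2)$ if $L$ is replaced by $\min(L_s,L_d)$.*

Reassembling the exactly restored sub-bands gives the pattern with an $L^2$ error of order $(q/L)^{1/2}$, by Lemma 8.3. For $\alpha=1$ this is $q^{-3/2}$ for stripes and $q^{-5/6}$ for dots.

The failure in part 2 is caused by the competition between the dictionaries. The Gabor frame alone restores every sub-band exactly (Remark 9.3).

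### 6.2. One minimization on the corrupted image

A *background* is a fixed $\mathcal B\in L^2$ with $\|\mathcal B\|_{\Psi,j}\lesssim\lambda_j^{-\gamma}$ for some $\gamma>0$. Examples are multiples of $g$ and, by the proof of Lemma 8.2, a single cartoon $1_D$.

Let $f=\mathcal B+\mathcal P$. Let $(\mathcal C^\star,\mathcal T^\star)$ solve (Inp-Sep) for the data $P_Kf$, and put $f^\star=\mathcal C^\star+\mathcal T^\star$. The share of the pattern's scale $j$ detail that reaches the gap is measured by
$$\rho_j=\frac{\langle f^\star,t_j\rangle}{\langle f,t_j\rangle},\qquad t_j=\chi^2g\,p_j,\qquad p_j=F_j*p .$$
Perfect inpainting gives $\rho_j=1$, and a blank gap gives $\rho_j=0$.

**Theorem 6.2.** *There are $C,\epsilon>0$ such that the following hold.*

1. *In case (s), for $Cq\le\lambda_j\le L$,*
$$\|F_j*(\mathcal C^\star-\mathcal B)\|_\Psi+\|F_j*(\mathcal T^\star-\mathcal P)\|_G+|1-\rho_j|\lesssim(\lambda_j/L)^\epsilon .$$
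2. *In case (s), for $\lambda_j\ge L$, we have $\|F_j*\mathcal T^\star\|_G\lesssim(L/\lambda_j)^\epsilon$.*
3. *In cases (s) and (d), for $L\le\lambda_j\le L^{1+\epsilon}$, we have $|\rho_j|\lesssim(L/\lambda_j)^\epsilon$. Consequently,*
$$\|\chi(f^\star-f)\|_2\gtrsim(q/L)^{1/2}.$$

For stripes, $\|\mathcal P_j\|_G\asymp1$ whenever $\lambda_j\ge Cq$, so parts 1 and 2 are relative bounds. The texture output contains the stripes, inside and outside the gap, up to frequency $L$ and no further.

For tiles, let $s(k)=\max\{1,\min(|k_1|,|k_2|)\}$ and define
$$\Pi=\big\{k\ne0:\ q|k|_\infty\le L_d\ \text{ or }\ s(k)\,(q|k|_\infty)^\sigma\le q\big\},\qquad\mathcal P_\Pi=g\sum_{k\in\Pi}c_ke_{\xi_k}.$$

**Theorem 6.3.** *For tiles and $2/3\le\alpha<2$,*
$$\|\mathcal T^\star-\mathcal P_\Pi\|_G\lesssim\log q,\qquad\text{whereas}\qquad\|\mathcal P_\Pi\|_G\asymp\log^2q .$$

For $\alpha=1$, the retained frequencies form a square of size $q^{8/3}$ with four tapering arms of length $q^4$. The texture part thus resolves the sides of the tiles much more finely than their corners.

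## 7. Extensions and future directions

The following questions are not settled here.

1. **Dots in one minimization.** For dots, Theorem 6.2 proves only the loss above $L_d$. Their Gabor norm grows with the scale, and the small exponent of Theorem 3.3 does not compensate for this growth.
2. **Other anisotropies.** For dots with $\alpha>10/7$, the two costs in Lemma 8.2 cross at $q^{6/(4-\alpha)}$. We do not know whether exact recovery persists up to that frequency. The range $\alpha<2/3$ is also open.
3. **The total error.** We do not know whether one minimization attains the lower bound $(q/L)^{1/2}$.

The rest of the paper proves the theorems of Section 6.

## 8. Relative sparsity of periodic cartoons

### 8.1. Estimates for shearlet and Gabor elements

For a family $\nu$ of scale $j$, (S1) and the decay of $g$ give
$$\|\psi_{\nu,k}\|_{L^1}\lesssim\lambda_j^{\sigma-1},\qquad\sum_k|\langle F,\psi_{\nu,k}\rangle|\lesssim\lambda_j^{1-\sigma}\|F\|_{L^1},\qquad\sum_m|\langle F,g_{m,n}\rangle|\lesssim\|F\|_{L^1}.\tag{1}$$
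Suppose the spectrum of $F$ lies in $\{|\xi|\asymp\lambda\}$, $\lambda\ge1$, and within distance $w$ of a line through the origin. Counting families by (S2) gives
$$\|F\|_\Psi\lesssim(\lambda^{1-\sigma}+w\lambda^\sigma)\|F\|_{L^1}.\tag{2}$$
The functions $ge_{\xi_k}$ have disjointly supported Gabor coefficients, so
$$\Big\|g\sum_ka_ke_{\xi_k}\Big\|_G\asymp\sum_k|a_k| .\tag{3}$$

Call $\theta=\theta(x_1)$ a *cutoff* if it is a constant plus a function in $C_c^\infty(\mathbb R)$. Then $\theta=\int e_\tau\,d\mu(\tau)$, where $\mu$ is a complex measure on the $\xi_1$-axis with all absolute moments finite.

**Lemma 8.1.** *Let $\theta$ be a cutoff.*

1. *Let $\phi$ be an element of either frame, and let $\|\cdot\|$ be the corresponding norm. If the spectrum of $F\in L^1$ lies in that of $\phi$, then $\|\theta F\|\lesssim\|F\|_{L^1}/\|\phi\|_{L^1}$.*
2. *If $\psi_{\eta'}$ has scale $i$, then*
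$$\sum_\eta|\langle(\theta-\theta(x_\eta))\psi_{\eta'},\psi_\eta\rangle|+\sum_\eta|\theta(x_\eta)-\theta(x_{\eta'})|\,|\langle\psi_{\eta'},\psi_\eta\rangle|\lesssim2^{-\alpha i}.$$

*Proof.* It suffices to treat $\theta=e_\tau$, with constants polynomial in $|\tau|$. For a Gabor element, the shifted spectrum meets $O(1)$ of the squares $n+[-1,1]^2$, and (1) applies.

Consider a shearlet of scale $i$, and first let $|\tau|\le2^{\alpha i}/32$. Its spectrum and its shifted spectrum meet $O(1)$ families, all of scale $i+O(1)$. Part 1 follows from (1). For part 2, use $|e_\tau(x)-e_\tau(x')|\le2\pi|\tau||x-x'|$ under the integrals, together with these consequences of (S1) for such families:
$$\sup_x\sum_k|x-x_{\nu,k}||\psi_{\nu,k}(x)|\lesssim2^{-\alpha i}\lambda_i^{1-\sigma},\qquad\int|x-x_{\eta'}||\psi_{\eta'}(x)|\,dx\lesssim2^{-\alpha i}\lambda_i^{\sigma-1}.$$

If $|\tau|>2^{\alpha i}/32$, only families with $\lambda_j\lesssim(1+|\tau|)^{2/\alpha}$ contribute. Their number, their $\lambda_j$, and $2^{\alpha i}$ are all polynomially bounded in $|\tau|$. So (1) suffices. ∎

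Taking $\theta=1$ and expanding in the frame, we obtain
$$\|F_j*u\|_\Psi\lesssim\sum_{|i-j|\le4}\|u\|_{\Psi,i},\qquad\|F_j*v\|_G\lesssim\sum_{|i-j|\le4}\|v\|_{G,i}.\tag{4}$$

### 8.2. The two costs of a pattern

We use two classical facts.

First, $|\hat S(k)|\lesssim1/|k|$. By Wiener's lemma [11, Section I.7] applied to $dS$, the mean of $|k\hat S(k)|^2$ over integer intervals of growing length tends to a positive limit.

Second, let $H$ be the support function of $D$, which is smooth away from $0$ and homogeneous of degree one. Stationary phase [10, Section 7.7] gives, for large $|\xi|$,
$$\widehat{1_D}(\xi)=A_+(\xi)e^{-2\pi iH(\xi)}+A_-(\xi)e^{2\pi iH(-\xi)},\tag{5}$$
where $|A_\pm(\xi)|\asymp|\xi|^{-3/2}$ and $|\partial^\beta A_\pm(\xi)|\lesssim_\beta|\xi|^{-3/2-|\beta|}$.

Define the Gabor cost $\Gamma_j$ and the shearlet cost $\Theta_j$ as follows.

| | $\Gamma_j$ | $\Theta_j$ |
|---|---|---|
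| stripes | $1$ | $q\lambda_j^{-\sigma}$ |
| dots | $(\lambda_j/q)^{1/2}$ | $q\lambda_j^{-\sigma}+q^{3/2}\lambda_j^{\sigma-1/2}$ |

Over the indices $k$ with $|\xi_k|\asymp\lambda_j$, we have
$$\sum|c_k|\lesssim\Gamma_j,\qquad\max|c_k|\lesssim\frac{q}{\lambda_j\Gamma_j}.\tag{6}$$
In cases (s) and (d),
$$\Theta_j/\Gamma_j\lesssim(L/\lambda_j)^\sigma\qquad\text{for }\lambda_j\ge L.\tag{7}$$
For stripes this is an equality. For dots the ratio is $q^{3/2}\lambda_j^{-1/2-\sigma}+(L/\lambda_j)^{1-\sigma}$, and $q^{3/2}\le L^{1/2+\sigma}$ is equivalent to $\alpha\le10/7$.

Put $\tilde p_j=F_j*p_j$, so that $\mathcal P=\sum_{j\ge1}g\tilde p_j$ in $L^2$.

**Lemma 8.2.** *For stripes and dots, $\|g\tilde p_j\|_G+\|\mathcal P_j\|_G\lesssim\Gamma_j$. If $\lambda_j\ge Cq$, then also $\|g\tilde p_j\|_\Psi+\|\mathcal P_j\|_\Psi\lesssim\Theta_j$.*

*Proof.* By (4) it suffices to treat $g\tilde p_j$. The Gabor bound follows from (3) and (6). Write $\lambda=\lambda_j$. For every $\mathbb Z^2$-periodic function $V$, the decay of $g$ gives
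$$\|g\,V(qO^{-1}\cdot)\|_{L^1}\lesssim\|V\|_{L^1([0,1]^2)}.\tag{8}$$

For stripes, bounded variation and (8) give $\|g\,(p(\cdot-y)-p)\|_{L^1}\lesssim q|y|$. The kernel $F_j*F_j$ has mean zero and width $1/\lambda$, so $\|g\tilde p_j\|_{L^1}\lesssim q/\lambda$. Now apply (2) with $w=2$.

For dots we use the second dyadic decomposition [15]. Put $r=\lambda/q$ and $\vartheta=\min(r^{-1/2},\lambda^{-2\sigma})$. A smooth angular partition of unity splits $W_j(qO\xi)^2\widehat{1_D}(\xi)$ into $O(1/\vartheta)$ pieces, supported in sectors of aperture $\vartheta$.

In the sector with direction $\omega$, write $\xi=ra\omega+r\vartheta b\omega^\perp$, where $a\asymp1$ and $|b|\lesssim1$. By homogeneity,
$$H(\xi)-\nabla H(\omega)\cdot\xi=ra\,E(\vartheta b/a)$$
for a smooth $E$ with $E(0)=E'(0)=0$. Since $r\vartheta^2\le1$, this has bounded derivatives of all orders in $(a,b)$. The same holds for $H(-\xi)$. By (5), the inverse Fourier transform of each piece therefore has $L^1$ norm $O(r^{-3/2})$.

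By Poisson summation and (8), the corresponding piece of $g\tilde p_j$ has the same $L^1$ bound. Its spectrum lies within $O(\lambda^{1-2\sigma})$ of a line through the origin. Thus (2) gives
$$\|g\tilde p_j\|_\Psi\lesssim\vartheta^{-1}\lambda^{1-\sigma}r^{-3/2}\lesssim\Theta_j .\qquad∎$$

**Lemma 8.3.** *For stripes and dots, and $\lambda_j\ge Cq$,*
$$\|\mathcal P_j\|_2^2\asymp\|\chi gp_j\|_2^2\asymp|\langle\mathcal P,t_j\rangle|\asymp q/\lambda_j,\qquad\|\mathcal P_j-gp_j\|_2\lesssim\lambda_j^{-1}(q/\lambda_j)^{1/2}.$$

*Proof.* We have $W_j=1$ on the annulus $\lambda_j/5\le|\xi|\le\lambda_j/4$. We claim that $\sum|c_k|^2\gtrsim q/\lambda_j$, where the sum is over the $\xi_k$ in this annulus. For stripes, this is Wiener's lemma.

For dots, let $\mathbf e=(1,0)$, $z_+=e^{-2\pi iH(\mathbf e)}$ and $z_-=e^{2\pi iH(-\mathbf e)}$. Then $z_+\ne z_-$, because the width $H(\mathbf e)+H(-\mathbf e)$ lies in $(0,1)$. For large $k$ in a sufficiently narrow fixed cone about $\mathbf e$, (5) gives
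$$|c_{k+\mathbf e}-z_-c_k|\ge\tfrac12|z_+-z_-||A_+(k)|\gtrsim|k|^{-3/2}.$$
Summing the squares proves the claim. The matching upper bound follows from (6).

Now expand $\|\chi gp_j\|_2^2$ and $\langle\mathcal P,t_j\rangle$ as double sums over $k,k'$. Their diagonal parts are $\|\chi g\|_2^2\sum W_j(\xi_k)^a|c_k|^2\asymp q/\lambda_j$, with $a=2$ and $a=1$ respectively. The other terms carry factors $O((q|k-k'|)^{-N})$ for every $N$, so they contribute $O(q^{-1}\cdot q/\lambda_j)$.

Finally, the Fourier transform of $\mathcal P_j-gp_j$ is $\sum c_k(W_j(\xi)-W_j(\xi_k))\hat g(\xi-\xi_k)$. Its terms have disjoint supports, and $|\nabla W_j|\lesssim1/\lambda_j$. This gives the last estimate. The estimate for $\|\mathcal P_j\|_2$ follows, since the $ge_{\xi_k}$ are orthogonal. ∎

### 8.3. Testing inside the gap

Fix $\theta_0\in C_c^\infty((-h,h))$ with $0\le\theta_0\le1$ such that $\theta_0(x_1)=1$ on a neighbourhood of $\operatorname{supp}\chi$. The shearlet mass inside the gap at scale $i$ is
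$$d_i(u)=\sum_{\eta\text{ of scale }i}\theta_0(x_\eta)\,|\langle u,\psi_\eta\rangle|\le\|u\|_{\Psi,i}.$$

**Lemma 8.4.** *Assume case (s) with $\lambda_j\ge Cq$, or case (d) with $\lambda_j\ge L$. Then*
$$|\langle u+v,t_j\rangle|\lesssim\frac q{\lambda_j}\sum_{|i-j|\le4}\Big(\frac{d_i(u)}{\Theta_j}+\frac{\|v\|_{G,i}}{\Gamma_j}\Big)+\lambda_j^{-10}\big(\|u\|_\Psi+\|v\|_G\big).$$

*Proof.* Write $t_j=\zeta p_j$, where $\zeta=\chi^2g\in C_c^\infty$. We bound the frame coefficients of $t_j$.

If the scale of an element differs from $j$ by more than four, its spectrum has distance $\gtrsim\lambda_j$ from that of $p_j$. Its coefficient is then $O(\lambda_j^{-10})$, by the decay of $\hat\zeta$. The same bound holds for a shearlet of scale near $j$ with $\theta_0(x_\eta)<1$. This follows from (S1), because its centre is at distance $\gtrsim1$ from $\operatorname{supp}\zeta$.

Since $|\langle g_{m,n},\zeta e_{\xi_k}\rangle|\lesssim(1+|n-\xi_k|)^{-3}$, (6) bounds every Gabor coefficient by $Cq/(\lambda_j\Gamma_j)$.

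For the remaining shearlets, (1) and $\|p_j\|_\infty\lesssim1$ give
$$|\langle\psi_\eta,t_j\rangle|\lesssim\lambda_j^{\sigma-1}=\frac{q/\lambda_j}{q\lambda_j^{-\sigma}}.$$
In case (d) we have $\lambda_j^{1-2\sigma}\ge q$, since $\sigma\le1/3$ and $\lambda_j\ge L_d$. Every translate of the spectrum of $\psi_\eta$ therefore contains $O(\lambda_j^{2-2\sigma}/q^2)$ of the $\xi_k$. Using $\hat\zeta\in L^1$, we get the second bound
$$|\langle\psi_\eta,t_j\rangle|\lesssim\frac{\lambda_j^{2-2\sigma}}{q^2}\Big(\frac q{\lambda_j}\Big)^{3/2}\lambda_j^{\sigma-1}=\frac{q/\lambda_j}{q^{3/2}\lambda_j^{\sigma-1/2}}.$$
In both cases $|\langle\psi_\eta,t_j\rangle|\lesssim q/(\lambda_j\Theta_j)$. Expanding $u$ and $v$ in their frames finishes the proof. ∎

## 9. Scale cutoffs and joint concentration

### 9.1. Low-pass filters that preserve the gap

An ordinary low-pass filter spreads a function supported in $\mathcal M$ into the known region. We avoid this by averaging in opposite directions at the two sides of the strip.

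**Proposition 9.1.** *The shearlet and Gabor frames admit scale cutoffs.*

*Proof.* Take $\varphi^+\in C_c^\infty((-1,0)\times(-1,1))$ with integral one. Put $\varphi^-(x)=\varphi^+(-x)$ and $\varphi_l^\pm=\lambda_l^2\varphi^\pm(\lambda_l\cdot)$. Let $\theta^+$ be a cutoff equal to $1$ on $[h,h+1]$ and to $0$ on $[-h-1,-h]$, and put $\theta^-=1-\theta^+$. Define
$$Q_lF=\theta^+(\varphi_l^+*F)+\theta^-(\varphi_l^-*F).$$
If $F$ is supported in $\mathcal M$, the two convolutions are supported in $\{-h-1\le x_1\le h\}$ and $\{-h\le x_1\le h+1\}$ respectively. Hence $Q_lF$ is supported in $\mathcal M$. We let $Q_l$ act on both members of a pair.

Let $\phi$ be an element of scale $i$ of either frame. For $i\le l$, Bernstein's inequality gives
$$\|\varphi_l^\pm*\phi-\phi\|_{L^1}\lesssim4^{i-l}\|\phi\|_{L^1}.$$
For $i>l$, the spectrum of $\phi$ lies in $\{|\xi|\asymp\lambda_i\}$. Thus $\phi$ is reproduced by convolution with a mean-zero Schwartz kernel dilated to width $1/\lambda_i$, and so
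$$\|\varphi_l^\pm*\phi\|_{L^1}\lesssim4^{l-i}\|\phi\|_{L^1}.$$

By Lemma 8.1, $\|Q_l\phi-\phi\|\lesssim4^{i-l}$ in the first case and $\|Q_l\phi\|\lesssim4^{l-i}$ in the second. The coefficients of $\phi$ itself have bounded $l_1$ norm and lie at scales $i-1,i,i+1$. Therefore the coefficients of $Q_l\phi$ differ from those of $\phi$, truncated to scales at most $l$, by $O(4^{-|i-l|})$ in $l_1$. Expanding each member of a pair in its frame gives Definition 3.2. ∎

### 9.2. Joint concentration of a separated spectrum

Let $\Sigma$ be a finite subset of $qO\mathbb Z^2\setminus\{0\}$. Let $\Lambda(\Sigma)$ consist of the Gabor indices $(m,n)$ with $\operatorname{dist}_\infty(n,\Sigma)\le2$, and no shearlet indices. A function with spectrum in $\Sigma+[-1,1]^2$ has no Gabor coefficients outside $\Lambda(\Sigma)$. Define
$$\Delta(\Sigma)=\sup_{i:\ \lambda_i\ge\sqrt q}\ \sup_R\ \lambda_i^{\sigma-1}\,\#(\Sigma\cap R),$$
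where $R$ runs over all rectangles with sides $\lambda_i$ and $\lambda_i^{1-2\sigma}$, in any position and orientation.

**Proposition 9.2.** *We have $\kappa(\Lambda(\Sigma))\le C_0h+C(\Delta(\Sigma)+q^{-1/2})$, where $C_0$ depends only on $g$.*

*Proof.* Let $\theta=\theta_1(x_1/h)$, where $\theta_1\in C_c^\infty(\mathbb R)$ is fixed and equals $1$ on $[-1,1]$. For $(y,z)\in\mathcal N$,
$$z=\theta z-(1-\theta)y .$$
We expand $z$ and $y$ on the right in their frames. It remains to bound the mass on $\Lambda_j$ produced by one element of scale $i$.

*Gabor elements.* The constants in this step depend only on $g$. From $|\hat\theta(t)|\le Ch(1+h|t|)^{-3}$ and (1),
$$\sum_m|\langle\theta g_{m',n'},g_{m,n}\rangle|\le Ch\,(1+h|n-n'|)^{-3}\,1_{\{|n_2-n_2'|\le2\}}.$$
Suppose $n$ occurs in $\Lambda_j$ and $|i-j|\ge2$. Then
$$|n-n'|\ge c\max(q,4^{|i-j|})\ge c\sqrt q\,2^{|i-j|}.$$
For $q\ge h^{-2}$, one factor $(1+h|n-n'|)^{-1}$ is therefore at most $C2^{-|i-j|}$. This is trivially true also for $|i-j|\le1$. The other two factors have bounded sum over $n$, because each horizontal interval of length $q$ contains $O(1)$ cluster frequencies. The mass is thus at most $C_0h\,2^{-|i-j|}$.

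*Shearlets.* Write $1-\theta=\int e_\tau\,d\mu(\tau)$. If $\lambda_i\ge\sqrt q$, then (1) and (S2) bound the mass of $e_\tau\psi_\eta$ on $\Lambda_j$ by $C\Delta(\Sigma)$. For $|i-j|\ge4$ this mass vanishes unless $|\tau|\gtrsim4^{\max(i,j)}$. Integration against $|\mu|$ gives $C\Delta(\Sigma)2^{-|i-j|}$.

If $\lambda_i<\sqrt q$, the mass is $O(1)$, and it vanishes unless $|\tau|\gtrsim\lambda_j\gtrsim q$. Integration gives $C/\lambda_j\lesssim q^{-1/2}2^{-|i-j|}$. ∎

We fix $h_0$ so that $C_0h_0\le1/100$. Then $\kappa(\Lambda(\Sigma))\le1/48$ whenever $\Delta(\Sigma)$ is below a small constant.

Suppose that $\Sigma\subset\{|\xi|\le A\}$, and put $t=\min(\lambda_i,A)$. By $q$-separation,
$$\#(\Sigma\cap R)\lesssim1+t/q+t\lambda_i^{1-2\sigma}/q^2 .$$
Hence
$$\Delta(\Sigma)\lesssim q^{-1/4}+(A/L_s)^\sigma+(A/L_d)^{1-\sigma}.\tag{9}$$
If $\Sigma$ lies on a line, the last term is absent in both bounds.

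**Remark 9.3.** If $y=0$, only the Gabor step is needed. Summing it over $j$ shows that a function supported in $\mathcal M$ has at most the fraction $3C_0h<1/2$ of its Gabor norm on $\Lambda(\Sigma)$, for every $\Sigma$. Adding a nonzero such function to $\mathcal P_j$ therefore increases the Gabor norm. So Gabor minimization alone recovers every $\mathcal P_j$.

### 9.3. Fine shearlets leave the gap empty

**Proposition 9.4.** *There is $\epsilon>0$ such that the cartoon part $u$ of every finite-cost solution of (Inp-Sep), for any data, satisfies $d_j(u)\lesssim\lambda_j^{-\epsilon}\|u\|_\Psi$.*

*Proof.* Put $u_\eta=\langle u,\psi_\eta\rangle$ and $d_i=d_i(u)$. Let $u^l$ be the part of $\sum u_\eta\psi_\eta$ with scales at least $l$. Since $\theta_0u^l$ is supported in $\mathcal M$, minimality gives $\|u\|_\Psi\le\|u-\theta_0u^l\|_\Psi$.

By Lemma 8.1, the coefficients of $\theta_0u^l$ are $\theta_0(x_\eta)\langle u^l,\psi_\eta\rangle$, up to an $l_1$ error $O(2^{-\alpha l}\|u\|_\Psi)$. These numbers equal $\theta_0(x_\eta)u_\eta$ at scales above $l$, and they vanish at scales below $l-1$. At scales $l-1$ and $l$, their total modulus is $O(d_l+d_{l+1}+2^{-\alpha l}\|u\|_\Psi)$, again by Lemma 8.1. As $0\le\theta_0\le1$, we conclude that
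$$\sum_{i>l}d_i\le C(d_l+d_{l+1})+C2^{-\alpha l}\|u\|_\Psi .$$
For $T_l=\sum_{i\ge l}d_i$, this implies
$$T_{l+2}\le\frac C{C+1}T_l+2^{-\alpha l}\|u\|_\Psi .$$
Iterating from $T_1\le T_0\le\|u\|_\Psi$ gives geometric decay. ∎

## 10. Proofs of the main theorems

In each use of Lemma 8.4 below, $\|u\|_\Psi+\|v\|_G\lesssim\lambda_j$. Its remainder term is therefore negligible.

### 10.1. Proof of Theorem 6.1

Let $\lambda_j\le cL$ and $\Sigma=\{\xi_k:c_k\ne0,\ 0<|\xi_k|\le\lambda_j\}$. For small $c$, (9) and Proposition 9.2 give $\kappa(\Lambda(\Sigma))\le1/48$. This covers stripes with $L=L_s$, and every profile with $L=\min(L_s,L_d)$, which includes case (d). The pair $U_0=(0,\mathcal P_j)$ has $\delta_i=0$ for all $i$. Proposition 9.1 and Theorem 3.3 give part 1.

Now let $\lambda_j\ge L$. Comparing with the feasible pair $(\mathcal P_j,0)$ and using Lemma 8.2, we get
$$\|\mathcal C_j^\star\|_\Psi+\|\mathcal T_j^\star\|_G\lesssim\Theta_j .$$
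By Lemma 8.3,
$$|\langle\mathcal P_j,t_j\rangle|=\big(1+O(\lambda_j^{-1})\big)\|\chi\mathcal P_j\|_2\|\chi gp_j\|_2\asymp q/\lambda_j .\tag{10}$$
Lemma 8.4 with $(u,v)=(0,\mathcal P_j)$ then shows that $\|\mathcal P_j\|_G\gtrsim\Gamma_j$. Together with (7), this proves the bound on $\mathcal T_j^\star$.

Next, Lemma 8.4, Proposition 9.4 and (7) give
$$|\langle\mathcal C_j^\star+\mathcal T_j^\star,t_j\rangle|\lesssim\frac q{\lambda_j}\Big(\lambda_j^{-\epsilon}+(L/\lambda_j)^\sigma\Big).$$
Subtract this from (10) and use $|\langle F,t_j\rangle|\le\|\chi F\|_2\|\chi gp_j\|_2$. Part 2 follows, after decreasing $\epsilon$ so that $\epsilon\le\sigma$. ∎

### 10.2. Proof of Theorem 6.2

Let $J$ be the largest index with $\lambda_J\le cL$, where $c$ is as above. Put
$$v_0=\sum_{j\le J}g\tilde p_j,\qquad u_0=\mathcal B+\sum_{j>J}g\tilde p_j .$$
For $\lambda_j\ge L$, the definitions of the costs give
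$$\Theta_j\gtrsim\Gamma_J(L/\lambda_j)^{1/2}.\tag{11}$$
In case (s) we also have $\Theta_j\ge1$ for $\lambda_j\le L$. Thus, for $\epsilon\le\gamma$, Lemma 8.4 gives $\langle\mathcal B,t_j\rangle=o(q/\lambda_j)$ in the ranges of parts 1 and 3. By Lemma 8.3,
$$|\langle f,t_j\rangle|\asymp q/\lambda_j\tag{12}$$
in these ranges. In particular, $\rho_j$ is well defined.

*Parts 1 and 2.* Take the cluster used in Section 10.1, with $j=J$. It contains all nonzero Gabor coefficients of $v_0$. By Lemma 8.2,
$$\delta_j=\|u_0\|_{\Psi,j}\lesssim4^{-\gamma j}+4^{-\sigma|j-J|}.$$
Let $Z=(y,z)=(\mathcal C^\star-u_0,\mathcal T^\star-v_0)$. Theorem 3.3 provides $\epsilon_1>0$ such that
$$\|Z\|_j\lesssim4^{-\epsilon_1j}+4^{-\epsilon_1|j-J|}.\tag{13}$$
For $\lambda_j\ge L$, the right side is $O((L/\lambda_j)^{\epsilon_1})$. For $q\le\lambda_j\le L$ it is $O((\lambda_j/L)^{\sigma\epsilon_1})$, because $q=L^\sigma$.

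If $j\le J-C$, then $F_j*u_0=F_j*\mathcal B$ and $F_j*v_0=\mathcal P_j$. If $j\ge J+C$, then $F_j*v_0=0$. For $|j-J|\le C$, the norms $\|F_j*(u_0-\mathcal B)\|_\Psi$, $\|F_j*v_0\|_G$ and $\|\mathcal P_j\|_G$ are $O(1)$. Hence (4) and (13) give the norm estimates in parts 1 and 2.

Since $f^\star-f=y+z$, the estimate for $1-\rho_j$ follows from Lemma 8.4, (12), (13) and $\Theta_j\ge1$.

*Part 3.* For $\lambda_j\ge L$ and $|i-j|\le4$, we claim that
$$\|\mathcal C^\star\|_\Psi\lesssim\Gamma_J,\qquad\|\mathcal T^\star\|_{G,i}\lesssim\Gamma_j(L/\lambda_j)^{\epsilon_1}.$$
In case (s) this follows from (13). In case (d), Lemma 8.2 and (7) show that $(u_0,v_0)$ has total cost $O(\Gamma_J)$. The minimizer costs no more, and $\Gamma_J\asymp\Gamma_j(L/\lambda_j)^{1/2}$, so the claim holds with $\epsilon_1=1/2$.

Decrease $\epsilon_1$ so that Proposition 9.4 holds with this exponent. Lemma 8.4, (11) and (12) now yield
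$$|\rho_j|\lesssim(L/\lambda_j)^{\epsilon_1}+(\lambda_j/L)^{1/2}\lambda_j^{-\epsilon_1}.$$
If $\epsilon\le\min(\epsilon_1,1/2)$ and $\lambda_j\le L^{1+\epsilon}$, then $(\lambda_j/L)^{1/2+\epsilon}\le L^\epsilon\le\lambda_j^{\epsilon_1}$. This proves the bound on $\rho_j$.

Finally, choose $j$ with $\lambda_j\asymp L$ and $|\rho_j|\le1/2$. Then
$$q/L\lesssim|\langle f^\star-f,t_j\rangle|\lesssim(q/L)^{1/2}\,\|\chi(f^\star-f)\|_2 .\qquad∎$$

### 10.3. Proof of Theorem 6.3

Take a smooth dyadic decomposition $S=\sum_aS_a$ over $a=1,2,4,\dots$. Here $S_a$ has frequencies $a/2\le|k|\le2a$ for $a>1$, and $S_1$ has frequencies $|k|\le2$. Bounded variation gives $\|S_a\|_{L^1([0,1])}\lesssim1/a$ and $\sum_k|\hat S_a(k)|\lesssim1$.

The pattern is the sum of the blocks $g\,(S_a\otimes S_b)(qO^{-1}\cdot)$, with the constant Fourier term removed when $a=b=1$. For each block put $s=\min(a,b)$ and $\lambda=q\max(a,b)$. By (8), its $L^1$ norm is $O(q/(s\lambda))$. By (2) with $w\asymp qs$, its shearlet norm is at most
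$$C\Big(\frac q{s\lambda^\sigma}+\frac{q^2}{\lambda^{1-\sigma}}\Big).\tag{14}$$
For a small constant $c$, let $v_0$ be the sum of the blocks with $\lambda\le cL_d$ or $s\lambda^\sigma\le cq$. Put $u_0=f-v_0$, and let $\Sigma$ be the set of the $\xi_k$ occurring in $v_0$.

*Joint concentration.* The blocks of the first kind contribute $O(q^{-1/4}+c^\sigma)$ to $\Delta(\Sigma)$, by (9) and $L_d\le L_s$.

For each $\lambda$, the frequencies of the blocks of the second kind lie on $O(cq\lambda^{-\sigma})$ segments of length $O(\lambda)$. If $\lambda_i\ge q$, a rectangle of diameter $O(\lambda_i)$ contains at most
$$C\sum_\lambda cq\lambda^{-\sigma}\,\frac{\min(\lambda,\lambda_i)}q\lesssim c\lambda_i^{1-\sigma}$$
of these frequencies. If $\lambda_i<q$, it contains $O(1)$ of them. Hence $\Delta(\Sigma)\lesssim q^{-1/4}+c^\sigma$. We fix $c$ so that $\kappa(\Lambda(\Sigma))\le1/48$.

*Relative sparsity.* Sum (14) over the blocks outside $v_0$. For fixed $\lambda$, the first terms form a geometric series in $s$ with sum $O(\min(1,q\lambda^{-\sigma}))$. Summing over $\lambda$ gives $O(\log q)$. There are $O(\log\lambda)$ blocks for each $\lambda>cL_d$, so the second terms also sum to $O(\log q)$. Thus $\|u_0\|_\Psi\lesssim\log q$, and Theorem 3.3 with $\epsilon=0$ gives
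$$\|\mathcal T^\star-v_0\|_G\lesssim\log q .$$

The coefficients of $v_0$ and $\mathcal P_\Pi$ differ only in the $O(\log q)$ dyadic boxes where $\lambda\asymp L_d$ or $s\lambda^\sigma\asymp q$. Each box has $\sum|c_k|\lesssim1$. By (3), $\|v_0-\mathcal P_\Pi\|_G\lesssim\log q$, which proves the first assertion.

Wiener's lemma and $|\hat S(k)|\lesssim1/|k|$ give $\sum_{|k|\le n}|\hat S(k)|\asymp\log n$. The set $\Pi$ contains $\{0<|k|_\infty\le q\}$ and is contained in $\{|k|_\infty\le L_s\}$. By (3), $\|\mathcal P_\Pi\|_G\asymp\log^2q$. ∎
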